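\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\prf}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }

\title{Necessary and sufficient conditions for uniform consistency of linear smoothers with light-tailed pairwise NQD errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the general linear smoother in fixed design regression with mean zero, pairwise negatively quadrant dependent (NQD) errors. Suppose the errors are stochastically dominated by a symmetric variable $X$ with $P(|X|>Lu)\le LP(|X|>u)^2$ for some $L$ and all $u$. This allows bounded, normal and Weibull tails, but not power tails. For arbitrary weights and all small $\delta$, we determine up to a constant factor the worst-case $(1-\delta)$-quantile of the maximal stochastic error. Pairwise independent copies of $X$ attain it. For bounded errors it is the cost of covering the weight vectors by an $\ell_1$ ball plus an ellipsoid, which is a pairwise counterpart of the Bednorz--Lata\l a theorem. Under the usual bias conditions, we deduce necessary and sufficient conditions for weak and for strong uniform consistency. For errors with finitely many moments we obtain a sufficient condition and a necessary one, which differ in the order of the moment. For the kernels $(1-|u|^2)_+^s$ on a regular grid in $\R^d$, the exact rate is found, and it changes at $s=(d-1)/2$.
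\end{abstract}

\section{Introduction}

Suppose that an unknown function $g$ is observed with noise at known design points,
\[
Y_{nk}=g(x_{nk})+\eps_{nk},\qquad 1\le k\le n.
\]
Kernel, nearest neighbour, local polynomial and spline estimators of $g$ are all linear smoothers,
\[
g_n(x)=\sum_{k=1}^n\omega_{nk}(x)Y_{nk}.
\]
The basic question is which weights make $g_n$ consistent under a given assumption on the errors.

Georgiev \cite{Geo} gave sufficient conditions for independent errors. Liang and Jing \cite{LJ} treated negatively associated errors, and Shen \cite{Shen} widely orthant dependent errors. Matsuoka and Torrent \cite{MT} give recent uniform rates for kernel weights under mixing. Almost sure and uniform results of this kind usually rest on exponential or Rosenthal inequalities. Such inequalities fail under the weakest of the common notions of negative dependence, which is due to Lehmann \cite{Leh}.

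\stm{Definition 1.1.} A finite or infinite sequence $(\eps_k)$ is \emph{pairwise NQD}, or simply NQD, if
\[
P(\eps_k\le u,\ \eps_l\le v)\le P(\eps_k\le u)P(\eps_l\le v)\qquad\text{for all }k\ne l\text{ and }u,v\in\R .
\]

For NQD errors, Shi, Chen and Zhou \cite{SCZ} gave sufficient conditions for convergence of $g_n(x)$ in mean and in probability, and they named the lack of a Bernstein-type inequality as the obstacle to going further. Their uniform result has the supremum over $x$ outside the expectation, so it does not control $\sup_x|g_n(x)-g(x)|$.

The tools available under pairwise assumptions include the Rademacher--Menshov inequality, strong laws \cite{Mat,SL}, the von Bahr--Esseen inequality \cite{CBS} and type inequalities in Banach spaces \cite{Osc}. Some particular bounds are known to be sharp. Kashin \cite{Kas} showed that the Rademacher--Menshov logarithm is needed even for orthonormal systems of signs, and Narayanan \cite{Nar} gave a sharp example for pairwise independent random walks. We know of no two-sided estimate of
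\[
\|\eps\|_T=\sup_{t\in T}\Big|\sum_{k=1}^nt_k\eps_k\Big|
\]
for an arbitrary set $T\subset\R^n$ and NQD variables with prescribed tails. Uniform consistency calls for just such an estimate, with $T$ the set of weight vectors.

For independent variables the corresponding problem was solved by Talagrand \cite{Tal} for the normal law, by Bednorz and Lata\l a \cite{BL} for signs, and by Lata\l a and Tkocz \cite{LaT} for a class of laws with regularly growing moments. For uncorrelated variables with no restriction on the tails, the worst case is a $2$-summing norm, which Pietsch's theorem \cite{Pie} describes through an ellipsoid containing $T$. Parzen's Fourier proof of uniform consistency \cite{Par} is an instance of that bound.

In this paper we solve the problem for NQD variables dominated by a symmetric $X$ with $P(|X|>Lu)\le LP(|X|>u)^2$. For small $\delta$, the worst-case $(1-\delta)$-quantile of $\|\eps\|_T$ equals, up to factors depending only on $L$,
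\[
\Gamma_X(T,\delta)=\inf_{S>0,\ \tr S\le1}\ \sup_{t\in T}\ \inf_{b\in\R^n}\
E\max\big\{\ip{Xt-b}{y}:\ \min_ky_k\ge-1,\ y^{\top}Sy\le1/\delta\big\}.
\]
This is the optimal substitute for Bernstein's inequality in this class. It yields necessary and sufficient conditions for uniform consistency, both in probability and almost surely. It also shows that the shape of a kernel, which affects only constants for independent normal errors, can change the exponent of the stochastic error. Under finite moments alone our two conditions do not coincide, and we do not obtain an exact criterion for errors that merely have bounded variance.

The main work is the lower bound, where a bad error vector must be built for an arbitrary $T$. Convex duality gives a random perturbation of the marginal laws, acting on all levels of the tail at once, that pushes the errors towards a random point of $T$. We then cancel exactly the pairwise dependence that the perturbation creates. The cancellation uses Krivine's rounding device \cite{Kri}. Passing from a Bessel system to orthogonal signs is also in the spirit of \cite{Kas}.

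Section 2 contains the lemmas and the assumptions. The main results are stated in Section 3 and proved in Section 4.

\section{Some lemmas and basic assumptions}

We write $|v|$ for the Euclidean norm and $|v|_1$ for the $\ell_1$ norm. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\|H\|$ is the operator norm. The positive constants $c,C$ may change from line to line.

\subsection{Some lemmas}

\stm{Lemma 2.1.} \emph{Let $(\eps_k)_{k\le n}$ be NQD, let $f$ be monotone, and suppose that $\operatorname{Var}f(\eps_k)\le\sigma^2$ for all $k$. Then the covariance matrix of $\zeta=(f(\eps_k))_{k\le n}$ is at most $2\sigma^2I$.}

\prf{Lemma 2.1} By \cite{Leh}, the $\zeta_k$ are NQD and so have nonpositive covariances. Splitting $a\in\R^n$ into its positive and negative parts gives
$\operatorname{Var}\ip a\zeta\le2\operatorname{Var}\ip{a^+}\zeta+2\operatorname{Var}\ip{a^-}\zeta\le2\sigma^2|a|^2$. \qed

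\stm{Lemma 2.2.} \emph{Let $\zeta_1,\dots,\zeta_n$ be independent and $W=\sum_k\zeta_k$.}

\emph{(1) If the $\zeta_k$ are symmetric random vectors, then $P(\max_k\|\zeta_k\|>s)\le2P(\|W\|>s)$ for every seminorm and every $s>0$.}

\emph{(2) If the $\zeta_k$ are real and integrable and $P(|W|>s)\le1/32$, then $E|W|\le26(s+E\max_k|\zeta_k|)$.}

\prf{Lemma 2.2} Part (1) is L\'evy's inequality \cite[Proposition 2.3]{LT}. For (2), let primes denote an independent copy and put $\widetilde W=W-W'$. Then $P(|\widetilde W|>2s)\le1/16$. The Hoffmann-J\o rgensen inequality \cite[Proposition 6.7]{LT} states that
\[
P(|\widetilde W|>3u)\le4P(|\widetilde W|>u)^2+P(\max_k|\zeta_k-\zeta_k'|>u).
\]
Integration over $u>2s$ gives $E|\widetilde W|\le6s+\frac34E|\widetilde W|+6E\max_k|\zeta_k|$. It remains to note that $E|\widetilde W|\ge P(|W'|\le s)(E|W|-s)$. \qed

\medskip
The next lemma is a form of Krivine's argument \cite{Kri}.

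\stm{Lemma 2.3.} \emph{If $H\ge0$ and $\|H\|\le1/2$, there are mean zero random signs $\sigma_\alpha$ with $E\sigma_\alpha\sigma_\beta=-H_{\alpha\beta}$ for all $\alpha\ne\beta$.}

\prf{Lemma 2.3} Put $B_{\alpha\beta}=\sin(\pi H_{\alpha\beta}/2)$. The operator norm is submultiplicative for entrywise products, so the sine series gives $\|B\|\le\sinh(\pi/4)<1$. The diagonal of $B$ is nonnegative. Hence $I-B+\operatorname{diag}B$ is a correlation matrix. Let $\sigma_\alpha$ be the signs of a centred normal vector with this covariance. Sheppard's formula gives $E\sigma_\alpha\sigma_\beta=(2/\pi)\arcsin(-B_{\alpha\beta})=-H_{\alpha\beta}$. \qed

\medskip
From now on $X$ is a symmetric random variable with $0<E|X|<\infty$, law $F$ and tail
\[
p(u)=P(|X|>u).
\]
We discretize it as follows. Write $X=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ nonincreasing. For $j\ge0$ let $\nu_j$ be the law of $Q(2^{-j}U)$, and let $\nu_{-j}$ be its mirror image. Call the mean $z_j$ of $\nu_j$ a \emph{node}. Then $z_0=0$, $z_{-j}=-z_j$, and
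\begin{equation}\label{nodes}
\nu_j\le2^{|j|}F,\qquad p(z_{|j|})\le2^{1-|j|}.
\end{equation}
The nodes $z_0,z_1,\dots$ increase to $z^*=\operatorname{ess\,sup}X$, and they do so strictly unless $z^*$ has been reached. If it is reached, first at $j^*$, we keep only the indices $|j|\le j^*$. Let $\mathcal J\subset\mathbb Z$ be the set of indices kept.

On the convex hull of the nodes, let $\phi_j$ be the function that equals $1$ at $z_j$, equals $0$ at the other nodes, and is linear between consecutive nodes. Then
\begin{equation}\label{hats}
\sum_j\phi_j(u)=1,\qquad\sum_jz_j\phi_j(u)=u,\qquad\sum_j|z_j|\phi_j(u)=|u|.
\end{equation}
Put $w_j=2^{-8|j|}$. For $\Lambda\ge2$, call a random variable $\zeta$ \emph{$\Lambda$-light} (relative to $X$) if
\[
P(|\zeta|>\Lambda u)\le\Lambda\,p(u)^8\qquad\text{for all }u\ge0.
\]
In that case $|\zeta|/(2\Lambda)\le z^*/2$ almost surely, so $\zeta/(2\Lambda)$ lies in the convex hull of the nodes. By \eqref{nodes},
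\begin{equation}\label{light}
P\big(|\zeta|/(2\Lambda)>z_{|j|-1}\big)\le2^{16}\Lambda w_j,\qquad j\in\mathcal J,\ j\ne0.
\end{equation}

\stm{Lemma 2.4.} \emph{Let $\eps=(\eps_k)_{k\le n}$ be NQD, with mean zero and $\Lambda$-light coordinates. For $j\in\mathcal J$ define $\xi_j\in\R^n$ by $\xi_{jk}=\phi_j(\eps_k/(2\Lambda))-E\phi_j(\eps_k/(2\Lambda))$. Then, with $C$ depending only on $\Lambda$,}
\[
\sum_j\xi_j=0,\qquad\sum_jz_j\xi_j=\frac{\eps}{2\Lambda},\qquad\xi_{jk}\ge-Cw_j,\qquad E\xi_j\xi_j^{\top}\le Cw_jI.
\]

\prf{Lemma 2.4} The two identities, with absolutely convergent series, follow from \eqref{hats}. For $j\ne0$ the function $\phi_j$ vanishes on $[-z_{|j|-1},z_{|j|-1}]$, so \eqref{light} gives the third claim, which is trivial for $j=0$.

For $j>0$ write $\phi_j=\sum_{i\ge j}\phi_i-\sum_{i>j}\phi_i$. Both sums are monotone, take values in $[0,1]$ and vanish to the left of $z_{j-1}$. Lemma 2.1 and \eqref{light} give the last claim. The case $j<0$ is symmetric, and for $j=0$ we use $\phi_0=1-\sum_{i>0}\phi_i-\sum_{i<0}\phi_i$. \qed

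\medskip
The next lemma is a converse to Lemma 2.4. For a finite set $\mathcal J_0\subset\mathcal J$, let
\[
\mathcal Y=\Big\{y=(y_j)_{j\in\mathcal J_0}:\ y_j\in\R^n,\ \ y_{jk}\ge-w_j,\ \ \sum_jy_j=0\Big\}.
\]
This is a compact convex set containing $0$.

\stm{Lemma 2.5.} \emph{Let $0<\delta\le1/4$. Let $(t,y)$ be a random element of $\R^n\times\mathcal Y$ with finitely many values, such that $\delta Ey_jy_j^{\top}\le w_jI$ for all $j\in\mathcal J_0$. On an extension of the probability space there are pairwise independent variables $\eps_1,\dots,\eps_n$ with law $F$, and an event $\Omega_1$ of probability $2\delta$ independent of $(t,y)$, with the following property. Given $\Omega_1$ and $(t,y)$, the $\eps_k$ are independent with means $\frac1{24}\sum_jz_jy_{jk}$.}

\prf{Lemma 2.5} Regard $y$ as one vector indexed by the pairs $(j,k)$, and let $\bar y=Ey$. Let $D$ be the diagonal matrix with entry $8\cdot4^{-|j|}$ at $(j,k)$. Put
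\[
M=2\delta Eyy^{\top}+16\delta^2\bar y\bar y^{\top}\le6\delta Eyy^{\top},\qquad H=4D^{-1}MD^{-1}.
\]
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|H\|\le\frac38\sum_j2^{-4|j|}<\frac12$. Take signs $\sigma=(\sigma_{jk})$ from Lemma 2.3, independent of $(t,y)$.

Independently of all this, choose disjoint events $\Omega_1,\Omega_2,\Omega_3$ with probabilities $2\delta,\frac14,\frac14$. Define
\[
\eta=y\,1_{\Omega_1}-8\delta\bar y\,1_{\Omega_2}+D\sigma\,1_{\Omega_3}.
\]
Then $E\eta=0$ and $E\eta\eta^{\top}=M+\frac14D(E\sigma\sigma^{\top})D$. By the choice of $\sigma$, the latter matrix is diagonal.

Now consider the random signed measures of total mass one
\[
F_k=F+\frac1{24}\sum_j\eta_{jk}(\nu_j-F),\qquad1\le k\le n.
\]
We check that they are nonnegative. On $\Omega_1$ we have $\sum_j\eta_{jk}=0$ and $\eta_{jk}\ge-w_j$, so \eqref{nodes} gives $F_k\ge(1-\frac1{24}\sum_j2^{-7|j|})F\ge0$. Off $\Omega_1$ we have $|\eta_{jk}|\le8\cdot4^{-|j|}$, because $|\bar y_{jk}|\le(w_j/\delta)^{1/2}$. Since $|\nu_j-F|\le2^{|j|}F$ and $\sum_j8\cdot2^{-|j|}\le24$, again $F_k\ge0$.

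Given everything constructed so far, let the $\eps_k$ be independent with laws $F_k$. For $k\ne l$ the law of $(\eps_k,\eps_l)$ is $E(F_k\otimes F_l)$. This equals $F\otimes F$, because $E\eta=0$ and $E\eta_{jk}\eta_{j'l}=0$ for all $j,j'$. On $\Omega_1$ the mean of $F_k$ is as stated. \qed

\subsection{Basic assumptions}

The design points lie in a compact set $A^*\subset\R^d$ on which $g$ is continuous, and $g$ is estimated on a set $A\subset A^*$. The index $n$ may be restricted to any infinite set of integers. As in \cite{SCZ}, the vector $(\eps_{nk})_{k\le n}$ has the law of the first $n$ terms of one sequence $(\eps_k)$. We use the following conditions.

\begin{description}
\item[$(A_1)$] The $\eps_k$ are NQD with mean zero, and $P(|\eps_k|>u)\le p(u)$ for all $k$ and all $u\ge0$.
\item[$(A_2)$] There is $L\ge2$ such that $p(Lu)\le Lp(u)^2$ for all $u\ge0$.
\end{description}

Condition $(A_2)$ holds for every bounded $X$. It holds with $L=2$ when $p(0)=1$ and $\log p$ is concave, as for the normal, Laplace and logistic laws. It also holds for $p(u)=\exp(-u^r)$ with any $r>0$. By iteration it gives
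\begin{equation}\label{iter}
p(L^iu)\le L^{2^i-1}p(u)^{2^i},\qquad i\ge0,
\end{equation}
so all moments of $X$ are finite.

Let $\mathcal S_n$ be the set of positive definite $n\times n$ matrices of trace at most one. For $S\in\mathcal S_n$ and $0<\delta\le1$ put
\[
\mathcal P_{S,\delta}=\{y\in\R^n:\ \min_ky_k\ge-1,\ \delta y^{\top}Sy\le1\},\qquad
N_{S,\delta}(v)=\max_{y\in\mathcal P_{S,\delta}}\ip vy .
\]
The function $N_{S,\delta}$ is sublinear. As the support function of an intersection, it is the least value of $|a-v|_1+\delta^{-1/2}(a^{\top}S^{-1}a)^{1/2}$ over the vectors $a$ that majorize $v$ in every coordinate. For a nonempty bounded $T\subset\R^n$ define
\begin{equation}\label{Gamma}
\Gamma_X(T,\delta)=\inf_{S\in\mathcal S_n}\ \sup_{t\in T}\ \inf_{b\in\R^n}EN_{S,\delta}(Xt-b),\qquad\Gamma_X(T)=\Gamma_X(T,1).
\end{equation}
The expectation involves only the one real variable $X$.

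The set $\mathcal P_{S,\delta}$ is bounded and contains the Euclidean unit ball. By the symmetry of $X$, it follows that $E|X|\sup_{t\in T}|t|\le\Gamma_X(T,\delta)<\infty$. Comparing the sets $\mathcal P_{S,\delta}$ also gives
\begin{equation}\label{scale}
\Gamma_X(T,\delta')\le\Gamma_X(T,\delta)\le(\delta'/\delta)^{1/2}\,\Gamma_X(T,\delta'),\qquad\delta\le\delta'\le1.
\end{equation}

\section{Main results}

Write $\omega_n(x)=(\omega_{nk}(x))_{k\le n}$ and
\[
T_n=\{\omega_n(x):x\in A\},\qquad\Delta_n=\sup_{x\in A}|g_n(x)-g(x)|.
\]
The consistency theorems use the standard conditions that make the bias vanish uniformly; compare \cite{Geo,SCZ}.

\begin{description}
\item[$(B_1)$] $\sup_{x\in A}|\sum_k\omega_{nk}(x)-1|\to0$.
\item[$(B_2)$] $\sup_n\sup_{x\in A}\sum_k|\omega_{nk}(x)|<\infty$.
\item[$(B_3)$] $\sup_{x\in A}\sum_k|\omega_{nk}(x)|\,1\{|x_{nk}-x|>a\}\to0$ for every $a>0$.
\end{description}

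We first evaluate the functional for the simplest smoother.

\stm{Example 3.1.} Consider a regressogram with $M$ disjoint bins of $\ell$ points each. Then $T=\{e_i/\ell:i\le M\}$, where $e_i$ is the indicator vector of bin $i$. With $\lambda=(M/(\ell\delta))^{1/2}$,
\begin{equation}\label{bins}
\Gamma_X(T,\delta)=\inf_{\beta\in\R}E\big[\lambda(X-\beta)^++\min(1,\lambda)(X-\beta)^-\big].
\end{equation}
Indeed, every $S\in\mathcal S_n$ has $e_i^{\top}Se_i\le\ell/M$ for some $i$. Then $\lambda e_i$ and $-\min(1,\lambda)e_i$ belong to $\mathcal P_{S,\delta}$, which gives the lower bound with $\beta=\ip b{e_i}$. For the upper bound, take $b=\beta t$ and let $S$ approach $(M\ell)^{-1}\sum_ie_ie_i^{\top}$. For $\lambda\le1$ the value is $\lambda E|X|$. For standard normal $X$ it is asymptotic to $(2\log\lambda)^{1/2}$ as $\lambda\to\infty$.

\medskip
The central result places no condition on the weights beyond boundedness.

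\stm{Theorem 3.1.} \emph{(Sharp deviation inequality) Assume $(A_2)$. There are $C,\delta_0>0$, depending only on $L$, such that the following holds for all $n$, all bounded $T\subset\R^n$ containing a nonzero vector, and all $0<\delta\le\delta_0$.}

\emph{(1) Every vector $\eps=(\eps_k)_{k\le n}$ satisfying $(A_1)$ has}
\[
P\big(\|\eps\|_T>C\,\Gamma_X(T,\delta)\big)\le\delta.
\]

\emph{(2) Some vector $\eps$ of pairwise independent copies of $X$ has}
\[
P\big(\|\eps\|_T>C^{-1}\Gamma_X(T,\delta)\big)>\delta.
\]

For bounded errors the functional has a simple geometric meaning. If $\mathcal E$ is a centred ellipsoid, let $\operatorname{hs}(\mathcal E)$ be the square root of the sum of its squared semi-axes. Let $\mathbb B_1$ be the unit ball of $\ell_1^n$.

\stm{Corollary 3.1.} \emph{(Bounded errors) For mean zero NQD errors with $|\eps_k|\le1$, Theorem 3.1 holds with absolute constants, with pairwise independent signs in part (2), and with $\Gamma_X(T,\delta)$ replaced by}
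\begin{equation}\label{bern}
\inf\big\{r+\delta^{-1/2}\operatorname{hs}(\mathcal E):\ T\subset r\mathbb B_1+\mathcal E\big\}.
\end{equation}

For independent signs, the theorem of Bednorz and Lata\l a \cite{BL} covers $T$ by an $\ell_1$ ball plus a set of small Gaussian width. Under a pairwise assumption, the second set has to be a Hilbert--Schmidt ellipsoid.

In the next theorem, vectors of different lengths are padded with zeros.

\stm{Theorem 3.2.} \emph{(Uniform consistency) Assume $(A_2)$ and $(B_1)$--$(B_3)$.}

\emph{(1) $\Delta_n\to0$ in probability for every error sequence satisfying $(A_1)$ if and only if}
\[
\Gamma_X(T_n)\to0.
\]

\emph{(2) Let $\eps_{nk}=\eps_k$. Then $\Delta_n\to0$ almost surely for every error sequence satisfying $(A_1)$ if and only if}
\[
\lim_{m\to\infty}\ \sup_{m'\ge m}\Gamma_X\Big(\bigcup_{m\le n\le m'}T_n\Big)=0.
\]

\emph{In each part, if the condition fails, then consistency fails for one fixed sequence of pairwise independent copies of $X$.}

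\stm{Remark 3.1.} If $A=\{x\}$, then $\Gamma_X(T_n)=E|X|\,|\omega_n(x)|$. Part (1) then reduces to the condition $\sum_k\omega_{nk}^2(x)\to0$ used in \cite{SCZ}, and part (2) is a criterion for the strong law for weighted sums. For general $A$ and uniformly bounded errors, the condition in part (1) says that $\omega_n(x)=a_n(x)+b_n(x)$, where $\sup_x|b_n(x)|_1\to0$ and all $a_n(x)$ lie in an ellipsoid $\mathcal E_n$ with $\operatorname{hs}(\mathcal E_n)\to0$.

\medskip
Condition $(A_2)$ cannot be omitted from Theorem 3.1. For $r>1$, let $X_r$ be symmetric with tail $\min(1,u^{-r})$. If $T$ is the standard basis of $\R^n$ and $\delta$ is fixed, then \eqref{bins} is of order $n^{1/(2r)}$, whereas the maximum of $n$ independent copies of $X_r$ is of order $n^{1/r}$. The functional still governs consistency if the order of the moment is allowed to change.

\stm{Theorem 3.3.} \emph{(Finitely many moments) Assume $(B_1)$--$(B_3)$ and let $r>1$. Say that $g_n$ is $r$-consistent if $\Delta_n\to0$ in probability for every mean zero NQD sequence with $\sup_kE|\eps_k|^r<\infty$.}

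\emph{(1) If $\Gamma_{X_r}(T_n)\to0$, then $g_n$ is $8r$-consistent.}

\emph{(2) If $g_n$ is $r$-consistent, then $\Gamma_{X_q}(T_n)\to0$ for every $q>8r$.}

\emph{Hence $g_n$ is $r$-consistent for some $r$ if and only if $\Gamma_{X_r}(T_n)\to0$ for some $r$.}

\medskip
Finally we consider kernel estimators. Let $n=m^d$, let the design be the grid $\{1/m,\dots,1\}^d$ in $A^*=[0,1]^d$, and let $A=[1/4,3/4]^d$. For $1/m\le h\le1/4$ and $s\ge0$ put
\begin{equation}\label{kernel}
\omega_{nk}(x)=\frac1{nh^d}K\Big(\frac{x-x_{nk}}h\Big),\qquad K(u)=c_{d,s}(1-|u|^2)^s\,1\{|u|<1\},
\end{equation}
where $\int K=1$. The values $s=0,1,2$ give the uniform, Epanechnikov and biweight kernels.

\stm{Corollary 3.2.} \emph{(Kernel weights) Assume $(A_2)$ and let the weights be \eqref{kernel}. If $\delta\le\delta_0$ and $\theta=\delta nh^{2d}\ge2$, then}
\begin{equation}\label{rates}
\Gamma_X(T_n,\delta)\asymp
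\begin{cases}
\theta^{-1/2},&s>(d-1)/2,\\
\theta^{-1/2}\log\theta,&s=(d-1)/2,\\
\theta^{-(s+1)/(d+1)},&s<(d-1)/2,
\end{cases}
\end{equation}
\emph{with constants depending only on $d$, $s$ and $F$. Moreover, if $h_n\to0$ and $nh_n^d\to\infty$, then $\Delta_n\to0$ in probability for all errors satisfying $(A_1)$ if and only if $nh_n^{2d}\to\infty$.}

\stm{Remark 3.2.} By Theorem 3.1, \eqref{rates} is the order of the worst-case $(1-\delta)$-quantile of $\sup_x|g_n(x)-Eg_n(x)|$, even for pairwise independent standard normal errors. Compared with smoother kernels, the uniform kernel loses a power of $\theta$ when $d\ge2$, and the Epanechnikov kernel does so when $d\ge4$. For $d=1$ the condition $nh_n^2\to\infty$ is the one Parzen \cite{Par} used for density estimates. It is far from necessary for independent errors, but it is exact here.

\section{Proofs for main results}

We prove both halves of Theorem 3.1 in a form that does not require $(A_2)$. In the two propositions, $T\subset\R^n$ is bounded and contains a nonzero vector, and the constants depend only on $\Lambda$.

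\stm{Proposition 4.1.} \emph{If $\eps$ is NQD with mean zero and $\Lambda$-light coordinates, then $P(\|\eps\|_T>C\Gamma_X(T,\delta))\le\delta$ for all $0<\delta\le1$.}

\prf{Proposition 4.1} Choose $S$ for which the supremum in \eqref{Gamma} is at most $2\Gamma_X(T,\delta)$, and write $N=N_{S,\delta}$. The vectors of Lemma 2.4 satisfy $E\xi_j^{\top}S\xi_j\le C2^{-8|j|}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\delta\,\xi_j^{\top}S\xi_j\le C2^{-4|j|}\qquad\text{for all }j\in\mathcal J.
\]
Since $\xi_{jk}\ge-Cw_j$, on this event $\xi_j\in C4^{-|j|}\mathcal P_{S,\delta}$ for all $j$.

Jensen's inequality and \eqref{nodes} give $N(z_jt-b)\le2^{|j|}EN(Xt-b)$. Therefore, on the same event, for all $t$ and $b$,
\[
\frac{\ip t\eps}{2\Lambda}=\sum_j\ip{z_jt-b}{\xi_j}\le C\sum_j4^{-|j|}N(z_jt-b)\le C\,EN(Xt-b).
\]
As $X$ is symmetric, the right side does not change when $t$ is replaced by $-t$. Now take the infimum over $b$ and the supremum over $t\in T$. \qed

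\stm{Proposition 4.2.} \emph{Suppose that}
\begin{equation}\label{tailint}
\int_u^\infty p(v)\,dv\le\Lambda up(u)\qquad\text{whenever }u>0\text{ and }p(u)\le1/\Lambda.
\end{equation}
\emph{Let $X'$ be symmetric, nonzero and $\Lambda$-light relative to $X$, and let $0<\delta\le1/(64\Lambda)$. Then some vector $\eps$ of pairwise independent copies of $X$ satisfies $P(\|\eps\|_T>c\,\Gamma_{X'}(T,\delta))>\delta$.}

\prf{Proposition 4.2} Put $\delta'=32\delta\le1/4$ and $\gamma=\Gamma_{X'}(T,\delta')>0$. Suppose that $s>0$ satisfies
\begin{equation}\label{hyp}
P(\|\eps\|_T>s)\le\delta\quad\text{for all vectors $\eps$ of pairwise independent copies of }X.
\end{equation}
By \eqref{scale}, it is enough to prove that $\gamma\le Cs$.

\emph{Step 1: duality.} Let $Z=X'/(2\Lambda)$. This variable is integrable and $|Z|\le z^*/2$. So we can choose $i\in\mathcal J$, $i\ge1$, such that the truncation $\widetilde Z=\max(-z_i,\min(Z,z_i))$ satisfies
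\begin{equation}\label{trunc}
(2n/\delta')^{1/2}\sup_{t\in T}|t|\;E|Z-\widetilde Z|\le\gamma/(4\Lambda).
\end{equation}
Take $\mathcal J_0=\{-i,\dots,i\}$. For $(t,y)\in T\times\mathcal Y$ put
\[
G(t,y)=\sum_jz_j\ip t{y_j},\qquad\Sigma(y)=\delta'\sum_jw_j^{-1}y_jy_j^{\top}.
\]
Let $V$ be the supremum of $EG(t,y)$ over all finitely supported laws on $T\times\mathcal Y$ with $E\Sigma(y)\le I$. It is finite because $T\times\mathcal Y$ is bounded. It is positive, as one sees by taking $y_1=-y_{-1}$ to be a small multiple of a nonzero $t$ and the other $y_j$ to be zero.

This is a convex optimization problem, and $y=0$ is strictly feasible. By Lagrange duality there is a matrix $R\ge0$ such that
\begin{equation}\label{lagr}
G(t,y)-\tr(R\Sigma(y))+\tr R\le V\qquad\text{for all }(t,y)\in T\times\mathcal Y.
\end{equation}
Taking $y=0$ gives $\tr R\le V$. Hence
\[
S=\frac R{2V}+\frac I{2n}\in\mathcal S_n.
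\]
Write $N=N_{S,\delta'}$ and $\mathcal P=\mathcal P_{S,\delta'}$. If $y_j\in w_j\mathcal P$ for all $j$ and $\sum_jy_j=0$, then $y\in\mathcal Y$ and $\tr(R\Sigma(y))\le2V\sum_jw_j\le3V$. By \eqref{lagr}, $G(t,y)\le4V$ for all $t\in T$. Since $\mathcal P$ is compact and convex, the minimax theorem gives
\begin{equation}\label{mm}
\inf_b\sum_jw_jN(z_jt-b)=\max_{y_j\in w_j\mathcal P}\ \inf_b\Big[G(t,y)-\sum_j\ip b{y_j}\Big]\le4V.
\end{equation}

Next, \eqref{light} gives $E\phi_j(\widetilde Z)\le Cw_j$. By \eqref{hats} and the convexity of $N$,
\[
EN(\widetilde Zt-b)\le\sum_{j\in\mathcal J_0}E\phi_j(\widetilde Z)\,N(z_jt-b)\le C\sum_{j\in\mathcal J_0}w_jN(z_jt-b).
\]
Also $N(v)\le(2n/\delta')^{1/2}|v|$, because $S\ge I/(2n)$. Sublinearity, \eqref{trunc} and \eqref{mm} now give
\[
\frac\gamma{2\Lambda}\le\sup_{t\in T}\inf_bEN(Zt-b)\le CV+\frac\gamma{4\Lambda}.
\]
Thus $\gamma\le CV$.

\emph{Step 2: making $G$ constant.} Choose a feasible law with $EG=2v\ge V/2$. Then $v_1=E[G;G>v]\ge v$. Reweight this law by the density $G1\{G>v\}/v_1$, and then replace $y$ by $(v/G)y$, which still lies in $\mathcal Y$. The new expectation of $\Sigma$ is
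\[
E\Big[\frac{v^2}{Gv_1}\Sigma(y);\ G>v\Big]\le E\Sigma(y)\le I.
\]
We have obtained a random pair $(t,y)$, with finitely many values, such that
\begin{equation}\label{pair}
G(t,y)=v\ge c\gamma\ \text{ almost surely},\qquad\delta'Ey_jy_j^{\top}\le w_jI\ \text{ for all }j.
\end{equation}

\emph{Step 3: the largest summand.} Let $\tau_k=\sup_{t\in T}|t_k|$, and ignore the indices with $\tau_k=0$. Apply \eqref{hyp} and Lemma 2.2(1) to independent copies of $X$. This gives $1-\prod_k(1-p(s/\tau_k))\le2\delta$, and so
\[
\sum_kp(s/\tau_k)\le4\delta\le1/\Lambda.
\]
Now let $\eps_k$ be any copies of $X$, however dependent, and put $\eps^*=\max_k\tau_k|\eps_k|$. By \eqref{tailint},
\begin{equation}\label{max}
E(\eps^*-s)^+\le\sum_k\tau_k\int_{s/\tau_k}^\infty p(u)\,du\le4\Lambda\delta s.
\end{equation}

\emph{Step 4: conclusion.} Apply Lemma 2.5, with $\delta'$, to the pair in \eqref{pair}. We obtain pairwise independent copies $\eps_k$ of $X$ and an event $\Omega_1$ of probability $64\delta$. Given $\Omega_1$ and $(t,y)$, the variable $\ip t\eps$ is a sum of independent terms and has mean $v/24$.

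By \eqref{hyp}, $P(|\ip t\eps|>s\mid\Omega_1)\le1/64$. So, for a set of values of $(t,y)$ of probability at least $1/2$, we have $P(|\ip t\eps|>s\mid\Omega_1,t,y)\le1/32$. For these values Lemma 2.2(2) gives
\[
v/24\le26\big(s+E[\eps^*\mid\Omega_1,t,y]\big).
\]
Averaging and using \eqref{max}, we find
\[
\frac v{48}\le26\Big(2s+\frac{4\Lambda\delta s}{64\delta}\Big).
\]
Together with \eqref{pair}, this proves $\gamma\le Cs$. \qed

\prf{Theorem 3.1} Put $\Lambda=L^7$ and $\delta_0=1/(64\Lambda)$. By \eqref{iter} with $i=3$, every variable dominated by $X$ is $\Lambda$-light. Part (1) follows from Proposition 4.1.

If $u>0$ and $p(u)\le1/\Lambda\le1/(2L^2)$, then $(A_2)$ gives $p(L^iu)\le(2L)^{-i}p(u)$ by induction. Hence
\[
\int_u^\infty p(v)\,dv\le\sum_{i\ge0}L^{i+1}u(2L)^{-i}p(u)=2Lup(u),
\]
so \eqref{tailint} holds. Part (2) is Proposition 4.2 with $X'=X$. \qed

\prf{Corollary 3.1} Let $X=\pm1$, so that $(A_2)$ holds with $L=2$. The minimax theorem, used as in \eqref{mm}, gives
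\begin{align*}
\inf_bEN_{S,\delta}(Xt-b)&=\max\{\ip ty:\ \max_k|y_k|\le1,\ \delta y^{\top}Sy\le1\}\\
&=\min_a\big\{|t-a|_1+\delta^{-1/2}(a^{\top}S^{-1}a)^{1/2}\big\}.
\end{align*}
The second equality is the formula for the support function of an intersection of two convex bodies. The ellipsoid $\{a:a^{\top}S^{-1}a\le\rho^2\}$ has $\operatorname{hs}=\rho(\tr S)^{1/2}$. It follows that \eqref{bern} lies between $\Gamma_X(T,\delta)$ and $2\Gamma_X(T,\delta)$. \qed

\prf{Theorem 3.2} Split $\sum_k\omega_{nk}(x)(g(x_{nk})-g(x))$ according to whether $|x_{nk}-x|\le a$. Uniform continuity of $g$ and $(B_1)$--$(B_3)$ then give $\sup_{x\in A}|Eg_n(x)-g(x)|\to0$. We may therefore replace $\Delta_n$ by $\|\eps\|_{T_n}$.

\emph{Sufficiency.} By Theorem 3.1(1) and \eqref{scale},
\[
P\big(\|\eps\|_T>C\delta^{-1/2}\Gamma_X(T)\big)\le\delta\qquad\text{for all }\delta\le\delta_0.
\]
Taking $T=T_n$ proves sufficiency in (1). For (2), take $T=\bigcup_{m\le n\le m'}T_n$ and let $m'\to\infty$. This shows that $\sup_{n\ge m}\|\eps\|_{T_n}\to0$ in probability, which is almost sure convergence.

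\emph{Necessity.} Suppose that consistency holds for every sequence of pairwise independent copies of $X$, but that the stated condition fails. Applying Lemma 2.2(1) to independent copies, we see that
\[
\alpha_m:=\sup_{n\ge m}\max_k\sup_{x\in A}|\omega_{nk}(x)|\to0.
\]
There are integers $n_i\le n_i'$, with $n_i\to\infty$, such that the sets $U_i=\bigcup_{n_i\le n\le n_i'}T_n$ satisfy $\inf_i\Gamma_X(U_i)>0$. In part (1) we take $n_i'=n_i$. Put $n_0'=0$. After passing to a subsequence, we may assume that $n_i>n_{i-1}'$ and $\alpha_{n_i}n_{i-1}'\to0$.

By Theorem 3.1(2) and \eqref{scale}, there are $\kappa>0$ and vectors $\eps^{(i)}\in\R^{n_i'}$ of pairwise independent copies of $X$ with
\[
P(\|\eps^{(i)}\|_{U_i}>\kappa)>\delta_0.
\]
Take these vectors independent of each other, and set $\eps_k=\eps_k^{(i)}$ for $n_{i-1}'<k\le n_i'$. This is one sequence of pairwise independent copies of $X$, and
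\[
E\big|\|\eps\|_{U_i}-\|\eps^{(i)}\|_{U_i}\big|\le2\alpha_{n_i}n_{i-1}'E|X|\to0.
\]
So $\|\eps\|_{U_i}$ does not tend to zero in probability. In both parts this is a contradiction. \qed

\prf{Theorem 3.3} If $\sup_kE|\eps_k|^{8r}<\infty$, Markov's inequality shows that all $\eps_k$ are $\Lambda$-light relative to $X_r$, for one $\Lambda$. Part (1) follows from Proposition 4.1, as in the sufficiency argument above.

For (2), take $X=X_{q/8}$ and $X'=X_q$. Then $E|X|^r<\infty$. For large $\Lambda$, the variable $X'$ is $\Lambda$-light relative to $X$ and \eqref{tailint} holds. The necessity argument above now applies to $\Gamma_{X'}$, with Proposition 4.2 in place of Theorem 3.1(2). \qed

\prf{Corollary 3.2} Put $q=s+(d+1)/2$, $j_0=\lfloor(\log_2\theta)/(d+1)\rfloor$ and $j_1=\lfloor\log_2(mh)\rfloor$. Since $\theta\le(mh)^d$, we have $j_0\le j_1$. The right side of \eqref{rates} is of the same order as
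\[
r(\theta)=\theta^{-1/2}\sum_{j=0}^{j_0}2^{j(d-q)},
\]
and the last term of this sum is of order $2^{-j_0(s+1)}$.

\emph{Step 1: frequency decomposition.} Let $\chi_0$ be smooth, radial and radially nonincreasing, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $j\ge1$ put $\chi_j(\xi)=\chi_0(2^{-j}\xi)-\chi_0(2^{1-j}\xi)\ge0$. Define $K_j$ by $\widehat K_j=\widehat K\chi_j$, where $\widehat K(\xi)=\int K(u)e^{-i\xi\cdot u}du$.

By \cite[Chapter IV]{SW}, $\widehat K(\xi)$ is a constant multiple of $|\xi|^{-d/2-s}J_{d/2+s}(|\xi|)$, and $J_\nu(u)=(2/(\pi u))^{1/2}\cos(u-\nu\pi/2-\pi/4)+O(u^{-3/2})$. Hence
\begin{equation}\label{fourier}
|\widehat K(\xi)|\le C(1+|\xi|)^{-q},\qquad\int|\widehat K|^2\chi_j\ge c2^{j(d-2q)}\quad(j\ge0).
\end{equation}
With $\rho=\big||u|-1\big|$, we also have
\begin{equation}\label{space}
|K_j(u)|+\Big|K(u)-\sum_{i\le j}K_i(u)\Big|\le C2^{-js}(1+2^j\rho)^{-d-1}.
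\end{equation}
It suffices to bound the second term. The sum $\sum_{i\le j}K_i$ is the convolution of $K$ with $2^{jd}\psi(2^j\cdot)$, where $\psi$ is a Schwartz function with integral one and all other moments zero. If $\rho\le2^{-j}$, use $|K(u+v)|\le C(\rho+|v|)^s$. If $\rho>2^{-j}$, fix an integer $l\ge s+d+1$. Since $|\partial^\alpha K(u)|\le C\rho^{s-|\alpha|}$, the value $K(u+v)$ differs from its Taylor polynomial of degree $l-1$ at $u$ by at most $C\rho^{s-l}|v|^l$, for every $v$. Integration gives the bound $C2^{-js}(2^j\rho)^{s-l}$, and \eqref{space} follows.

\emph{Step 2: upper bound.} Redefine $K_{j_1+1}$ as $K-\sum_{j\le j_1}K_j$. For $j\le j_1+1$, let $T^{(j)}$ be the set of weight vectors \eqref{kernel} with $K_j$ in place of $K$. The right side of \eqref{space} varies by a bounded factor on cubes of side $1/(mh)$, so its grid sums are bounded by integrals. This gives
\begin{equation}\label{l1}
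|t|_1\le C2^{-j(s+1)},\qquad|t|^2\le C(nh^d)^{-1}2^{-j(2s+1)}\qquad(t\in T^{(j)}).
\end{equation}
We claim that, for every random vector $\zeta$ with $E\zeta\zeta^{\top}\le\sigma^2I$,
\begin{equation}\label{l2}
\big(E\|\zeta\|_{T^{(j)}}^2\big)^{1/2}\le C\sigma(nh^{2d})^{-1/2}2^{j(d-q)}=C\sigma\delta^{1/2}\theta^{-1/2}2^{j(d-q)}.
\end{equation}
For $j\le j_1$ this is Parzen's argument. Fourier inversion gives
\[
\|\zeta\|_{T^{(j)}}\le\frac C{nh^d}\int|\widehat K_j(\xi)|\Big|\sum_k\zeta_ke^{-i\xi\cdot x_{nk}/h}\Big|\,d\xi,
\]
and we apply Minkowski's inequality and \eqref{fourier}. For $j=j_1+1$, use $|\ip t\zeta|\le|t||\zeta|$, the second bound in \eqref{l1}, and $2^{jd}\asymp nh^d$.

Now let $\eps$ satisfy $(A_1)$. For $j\le j_0$, apply \eqref{l2} to $\eps$, using Lemma 2.1. For $j>j_0$, truncate each $\eps_k$ at $\pm u_j$, where $u_j=2^{(j-j_0)/2}$, and centre both parts. By \eqref{l1}, the bounded part contributes at most $Cu_j2^{-j(s+1)}$ to $\|\eps\|_{T^{(j)}}$. The other part is a monotone function of $\eps_k$, and its variance is at most $Cu_j^{-2(d+1)}$ because $X$ has all moments. By Lemma 2.1 and \eqref{l2}, its contribution has $L^2$ norm at most $C\delta^{1/2}2^{-j(s+1)}$.

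Summing over $j$, we get $\|\eps\|_{T_n}\le Cr(\theta)+W$ with $EW^2\le C\delta r(\theta)^2$. Hence $P(\|\eps\|_{T_n}>Cr(\theta))\le\delta$. Theorem 3.1(2) then gives $\Gamma_X(T_n,\delta)\le Cr(\theta)$.

\emph{Step 3: lower bound.} Let $(t,y)$ be any random pair with $t\in T_n$, $\max_k|y_k|\le1$ and $\delta Eyy^{\top}\le I$. Then
\begin{equation}\label{test}
E|X|\cdot E\ip ty\le2\Gamma_X(T_n,\delta).
\end{equation}
To see this, fix $S\in\mathcal S_n$ and put $\lambda=1+(\delta y^{\top}Sy)^{1/2}$, so that $E\lambda\le2$. The vectors $\pm y/\lambda$ belong to $\mathcal P_{S,\delta}$. For fixed $(t,y)$ and any $b$, testing with $\operatorname{sign}(X)y/\lambda$ gives $E|X|\ip ty\le\lambda\,EN_{S,\delta}(Xt-b)$. Taking the infimum over $b$ and averaging over $(t,y)$ gives \eqref{test}.

Define
\[
f=c_0\theta^{-1/2}\sum_{j=0}^{j_0}2^{jq}K_j,
\]
where $c_0>0$ is a small constant. By \eqref{space}, $|f|\le Cc_0\theta^{-1/2}2^{j_0(d+1)/2}\le1$. By \eqref{fourier}, $|\widehat f|\le Cc_0\theta^{-1/2}$. Moreover $\widehat f$ vanishes for $|\xi|\ge2mh$.

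Let $x$ be uniform on a cube in $A$ with side $\lfloor m/2\rfloor/m\ge1/4$. Put $t=\omega_n(x)$ and $y_k=f((x-x_{nk})/h)$. Extend the integral over $x$ to $\R^d$ and use the identities of Plancherel and Parseval. For $a\in\R^n$ this gives
\[
E\ip ay^2\le Ch^{2d}\sup|\widehat f|^2\int_{[-\pi m,\pi m]^d}\Big|\sum_ka_ke^{-i\xi\cdot x_{nk}}\Big|^2d\xi\le Cc_0^2\,\frac{nh^{2d}}\theta|a|^2\le\frac{|a|^2}\delta.
\]
For $x\in A$, the sum defining $\ip ty$ can be extended to the whole lattice $m^{-1}\mathbb Z^d$, because $h\le1/4$. It is then $1/m$-periodic in each coordinate of $x$. Its average is therefore
\[
E\ip ty=\int Kf=(2\pi)^{-d}c_0\theta^{-1/2}\sum_{j\le j_0}2^{jq}\int|\widehat K|^2\chi_j\ge c\,r(\theta).
\]
With \eqref{test}, this completes the proof of \eqref{rates}.

\emph{Step 4: consistency.} If $\delta nh^{2d}<2$, Step 3 remains valid with $\theta$ replaced by $2$, and it gives $\Gamma_X(T_n,\delta)\ge c$. Taking $\delta=\delta_0$ and using \eqref{scale}, we conclude that $\Gamma_X(T_n)\to0$ if and only if $nh_n^{2d}\to\infty$. If $h_n\to0$ and $nh_n^d\to\infty$, then $(B_1)$--$(B_3)$ hold, since $K$ is Riemann integrable and has compact support. Theorem 3.2(1) gives the last assertion. \qed

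\end{document}
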